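\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A short convergence proof for parameterized proximal-gradient algorithms in $L1/L2$ sparse signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ratio $\ell_1/\ell_2$ is a scale-invariant measure of sparsity. Zhang, Liu and Li introduced an $\ell_1/\ell_2$ penalty model, together with a parameterized proximal-gradient algorithm (PPGA) and a line search version (PPGA\_L), and established their convergence to stationary points. In this paper, we give one short proof for all of these algorithms. Each iteration yields a differentiable function that touches the objective from below. Its gradient gives the subgradient estimate, and its limit gives stationarity. Finite length then follows from a single telescoping inequality, without an abstract convergence theorem, a uniformized Kurdyka--\L ojasiewicz inequality, or an induction to localize the iterates. The proof needs no continuity of the nonsmooth term and gives convergence of the entire sequence for the nonmonotone line search as well. A touching function also shows, with no Slater condition, that stationary points of the penalty model approach those of the constrained model.
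\end{abstract}

\section{Introduction}\label{S1}
Compressed sensing seeks a sparse vector $x\in\R^n$ that explains a few measurements $b\approx Ax$, where $A\in\R^{m\times n}$. Like the number of nonzero entries, the ratio $\|x\|_1/\|x\|_2$ does not change when $x$ is rescaled, and it has been used for both noiseless \cite{RWDL} and noisy \cite{ZYP} recovery. For $0\le\epsilon<\|b\|_2$ and $d>0$, Zhang, Liu and Li \cite{ZLL} considered the model
\begin{equation}\label{con}
\min\left\{\frac{\|x\|_1}{\|x\|_2}:\ \|Ax-b\|_2\le\epsilon,\ \|x\|_2\le d\right\}
\end{equation}
and approximated it, for $\lambda>0$, by the penalty problem
\begin{equation}\label{pen}
\min\left\{\frac{\lambda\|x\|_1+H(x)}{\|x\|_2}:\ 0<\|x\|_2\le d\right\},
\qquad H(x):=\tfrac12\big[\|Ax-b\|_2-\epsilon\big]_+^2 .
\end{equation}
They solved \eqref{pen} by PPGA and by PPGA\_L, whose line search is either monotone (PPGA\_ML) or nonmonotone (PPGA\_NL). Their main theorem \cite[Theorem 7]{ZLL} says that the sequences of PPGA and PPGA\_ML have finite length and converge to a stationary point, while those of PPGA\_NL are bounded and have only stationary accumulation points. Its general form \cite[Theorems 5 and 6]{ZLL} covers a class of fractional programs with the Kurdyka--\L ojasiewicz (KL) property.

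The proof for PPGA in \cite{ZLL} uses a quotient rule for subdifferentials \cite{ZL}, two criteria for stationarity, and a Lipschitz estimate for the objective. It then invokes the abstract theorem of Attouch, Bolte and Svaiter \cite{ABS}. That theorem rests on a recursion between consecutive step lengths, and on an induction that keeps the iterates where the KL inequality is valid. The induction can be exchanged for a uniformized KL inequality on the set of accumulation points \cite{BST}, as was done for fractional programs in \cite{BC}.

For PPGA\_L the proof is omitted in \cite{ZLL}. The usual treatment of this line search \cite{GLL,WNF} shows that the steps tend to zero by a backward induction from the indices of largest objective value. The recent analyses \cite{QTPQ,LMS,JW}, which obtain convergence of the entire sequence, all retain this induction. The frameworks of \cite{QTPQ,LMS} go on to apply the KL inequality at those indices, and control the other steps through a gap condition. Closest to our work, Jia and Wang \cite[Proposition 5.1]{JW} showed for composite minimization that the reference value of the line search decreases sufficiently over each memory window. They then confined the iterates to a small ball.

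In this paper, we prove the theorem of \cite{ZLL} directly, with most of these stages removed. Our contributions are the following.

(i) We derive the subgradient bound, the stationarity of accumulation points, and their objective value from one inequality, \eqref{touch}. No subdifferential calculus is used, and the Lipschitz assumption on the nonsmooth term in \cite{ZLL} is dropped.

(ii) We bound each step that ends near an accumulation point by a telescoping term, see \eqref{tele}. The bound involves no other step length and no information on where the other iterates lie. This removes the step recursion, both inductions above, the uniformization, and the gap condition. One argument covers PPGA, PPGA\_ML and PPGA\_NL.

(iii) We also give a short proof of \cite[Theorem 2]{ZLL}, which relates the stationary points of \eqref{con} and \eqref{pen}. It uses no multipliers and no Slater condition, and so includes the noiseless case $\epsilon=0$.

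Several ingredients are known. The window estimate in Lemma \ref{L2}(i) is the fractional analogue of \cite[Proposition 5.1]{JW} and is proved in the same way; for the monotone algorithms it is an identity. Distinguishing whether a step halves the objective gap, and using a square root when it does, is a device from the analysis of the backward Euler scheme by Merlet and Pierre \cite{MP}. We apply it to the reference value, so that it also handles iterates whose objective value falls below the limit. Convergence of the entire PPGA\_NL sequence is not asserted in \cite{ZLL}, but it is within reach of the frameworks in \cite{QTPQ,LMS}; our contribution there is the proof. Finally, we take the line search constant $a$ to be positive. The algorithm as printed in \cite{ZLL} permits $a=0$, for which the theorem is false (Remark \ref{R1}).

Section \ref{S2} fixes the notation, Section \ref{S3} treats the penalty model, and Section \ref{S4} recalls the algorithms. The main theorem is proved in Section \ref{S5}, and Section \ref{S6} concludes.

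\section{Notation and preliminaries}\label{S2}
We write $\N:=\{0,1,\dots\}$, $[t]_+:=\max\{t,0\}$ and $\overline\R:=(-\infty,+\infty]$, and $\lceil t\rceil$ is the least integer not below $t$. The function $\iota_S$ equals $0$ on the set $S$ and $+\infty$ elsewhere. For $\varphi:\R^n\to\overline\R$, the set where $\varphi$ is finite is $\dom(\varphi)$, and $\prox_\varphi(x)$ is the set of minimizers of $\varphi+\frac12\|\cdot-x\|_2^2$.

\subsection{Fr\'echet subdifferential and limiting-subdifferential}
Let $x\in\dom(\varphi)$. The Fr\'echet subdifferential $\hat\partial\varphi(x)$ consists of the vectors $w$ such that
$\varphi(z)\ge\varphi(x)+\langle w,z-x\rangle+o(\|z-x\|_2)$ as $z\to x$.
The limiting-subdifferential $\partial\varphi(x)$ consists of the limits of vectors $w^k\in\hat\partial\varphi(x^k)$ with $x^k\to x$ and $\varphi(x^k)\to\varphi(x)$. It contains $\hat\partial\varphi(x)$. As in \cite{ZLL}, $x$ is called \emph{stationary} if $0\in\hat\partial\varphi(x)$. For a constrained problem, this refers to the objective extended by $+\infty$ outside the feasible set.

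We say that $\Phi$ \emph{touches $\varphi$ from below at $x$} if $\Phi\le\varphi$ near $x$, $\Phi(x)=\varphi(x)$, and $\Phi$ is differentiable at $x$. The first-order expansion of $\Phi$ then gives the familiar inclusion (cf.\ \cite[Proposition 8.5]{RW})
\begin{equation}\label{sub}
\nabla\Phi(x)\in\hat\partial\varphi(x).
\end{equation}

\subsection{Kurdyka--\L ojasiewicz (KL) property}
\begin{definition}[see \cite{ABS}]\label{D1}
A proper function $\varphi$ has the KL property at a point $x^\star$ with $\partial\varphi(x^\star)\ne\emptyset$ if there are $\rho,\delta>0$ and a continuous concave function $\phi:[0,\delta)\to[0,\infty)$, with $\phi(0)=0$ and with a continuous positive derivative on $(0,\delta)$, such that
\[
\phi'\big(\varphi(x)-\varphi(x^\star)\big)\dist\big(0,\partial\varphi(x)\big)\ge1
\]
whenever $\|x-x^\star\|_2<\rho$ and $0<\varphi(x)-\varphi(x^\star)<\delta$.
\end{definition}

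The next standard fact is used only to check the KL hypothesis for problem \eqref{pen}, which is also its role in \cite{ZLL}.

\begin{proposition}[\cite{BDLS}; see also \cite{ABS,BST}]\label{P1}
A proper lower semicontinuous function $\varphi$ with a semialgebraic graph has the KL property at every point where $\partial\varphi$ is nonempty.
\end{proposition}

\section{The penalty model}\label{S3}
Let $D:=\{x:\|x\|_2\le d\}$, and let $Q_\lambda$ be the objective of \eqref{pen}, extended by $+\infty$ outside $D\setminus\{0\}$. The value $H(x)$ is half the squared distance from $Ax$ to a closed ball. Hence $H$ is convex, and $\nabla H$ is Lipschitz with constant $\|A\|_2^2$. Moreover $H(0)>0$, and the feasible set of \eqref{con} is $S:=\{x\in D:H(x)=0\}$.

The following result is not needed for the convergence analysis. It contains \cite[Theorem 2]{ZLL}, whose hypotheses include a Slater condition and a bound on $Q_{\lambda_k}(x^k)/\lambda_k$ with $\lambda_k\to0$.

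\begin{theorem}\label{T1}
For $k\in\N$, let $\lambda_k>0$ and let $x^k$ be a stationary point of $Q_{\lambda_k}$. Then $\{x^k:k\in\N\}$ is bounded. If $Q_{\lambda_k}(x^k)\to0$, each accumulation point $x^\star$ is feasible and stationary for problem \eqref{con}.
\end{theorem}
\begin{proof}
We have $x^k\in D$ and $H(x^k)\le d\,Q_{\lambda_k}(x^k)\to0$. Thus $x^\star\in S$, and in particular $x^\star\ne0$.

Fix $k$ and $z\in S$, and put $P:=\lambda_k\|\cdot\|_1+H$, $u^k:=x^k/\|x^k\|_2$ and $z_t:=x^k+t(z-x^k)$. As $t\downarrow0$, convexity and stationarity give
\[
\frac{(1-t)P(x^k)+tP(z)}{\|z_t\|_2}\ \ge\ Q_{\lambda_k}(z_t)\ \ge\ Q_{\lambda_k}(x^k)+o(t).
\]
The left side equals $Q_{\lambda_k}(x^k)$ at $t=0$, so its derivative there is nonnegative. This reads $P(z)\ge Q_{\lambda_k}(x^k)\langle u^k,z\rangle$. Since $P(z)=\lambda_k\|z\|_1$ and $Q_{\lambda_k}(x^k)\ge\lambda_k\|u^k\|_1$, we get $\|z\|_1\ge\|u^k\|_1\langle u^k,z\rangle$; this is trivial if the inner product is negative. Passing to the limit, with $u^\star:=x^\star/\|x^\star\|_2$, we find
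\[
\frac{\|z\|_1}{\|z\|_2}\ \ge\ \|u^\star\|_1\,\frac{\langle u^\star,z\rangle}{\|z\|_2}\qquad(z\in S),
\]
with equality at $z=x^\star$. By the Cauchy--Schwarz inequality, $x^\star$ maximizes the right side over $\R^n\setminus\{0\}$, so the gradient of the right side vanishes there. Now \eqref{sub} shows that $x^\star$ is stationary.
\end{proof}

\section{Parameterized proximal-gradient algorithms}\label{S4}
This section recalls the setting and the algorithms of \cite{ZLL}.

\subsection{A general fractional optimization problem}
Let $f:\R^n\to\overline\R$ be proper and lower semicontinuous, and let $g,h:\R^n\to\R$. The problem is to minimize
\[
F(x):=\begin{cases}\dfrac{f(x)+h(x)}{g(x)},&\text{if }x\in\dom(f)\text{ and }g(x)\ne0,\\[2mm]+\infty,&\text{otherwise.}\end{cases}
\]
The following conditions are in force from now on.
\begin{assumption}\label{A1}\ \\
(i) $g$ is positive and differentiable at each point of $\dom(F)$, and $\nabla g$ is continuous on $\dom(F)$;\\
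(ii) $h$ is differentiable, and $\nabla h$ is Lipschitz with constant $L>0$;\\
(iii) $f+h\ge0$ on $\dom(f)$;\\
(iv) $F$ is proper and lower semicontinuous, and its sublevel sets are bounded.
\end{assumption}
These conditions follow from \cite[Assumption 1]{ZLL}, which also requires $f$ to be locally Lipschitz on $\dom(F)$. As in \cite{ZLL}, the proximal subproblems met by the algorithms are taken to be solvable, and any solution may be selected.

\subsection{PPGA and PPGA with line search (PPGA\_L)}
For $x\in\dom(F)$ and $\alpha>0$, put
\[
T_\alpha(x):=\prox_{\alpha(f-F(x)g)}\big(x-\alpha\nabla h(x)\big).
\]
Both algorithms start from $x^0\in\dom(F)$ and use bounds $0<\underline\alpha\le\overline\alpha$. We write $C_k:=F(x^k)$.

\medskip\noindent\textbf{PPGA.} Assume $\overline\alpha<1/L$. At iteration $k$, choose $\alpha_k\in[\underline\alpha,\overline\alpha]$ and $x^{k+1}\in T_{\alpha_k}(x^k)$.

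\medskip\noindent\textbf{PPGA\_L.} Fix $a>0$, $\eta\in(0,1)$ and $N\in\N$. At iteration $k$, choose $\alpha_{k,0}\in[\underline\alpha,\overline\alpha]$. For $\alpha=\alpha_{k,0},\ \eta\alpha_{k,0},\ \eta^2\alpha_{k,0},\dots$, compute $y\in T_\alpha(x^k)$, until
\begin{equation}\label{test}
F(y)\le R_k-\frac a2\|y-x^k\|_2^2,\qquad\text{where }R_k:=\max_{[k-N]_+\le j\le k}C_j .
\end{equation}
Then set $\alpha_k:=\alpha$ and $x^{k+1}:=y$. The case $N=0$ is PPGA\_ML, and the case $N>0$ is PPGA\_NL.

\section{Convergence analysis}\label{S5}
We first reduce PPGA to PPGA\_L and derive two estimates. They lead to subsequential convergence and then to convergence of the entire sequence. Problem \eqref{pen} is treated last.

\subsection{Basic estimates}
The set $X:=\{x:F(x)\le C_0\}$ is a compact subset of $\dom(F)$. Hence $\mu:=\min_Xg$ is positive, and $M:=\max_Xg$ and $G:=\max_X\|\nabla g\|_2$ are finite. Define
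\[
e_{x,\alpha}(z):=\frac{\|z-x\|_2^2}{2\alpha}-\big[h(z)-h(x)-\langle\nabla h(x),z-x\rangle\big].
\]
Since $\nabla h$ is Lipschitz,
\begin{equation}\label{e}
\Big|e_{x,\alpha}(z)-\frac{\|z-x\|_2^2}{2\alpha}\Big|\le\frac L2\|z-x\|_2^2,
\qquad
\|\nabla e_{x,\alpha}(z)\|_2\le\Big(\frac1\alpha+L\Big)\|z-x\|_2 .
\end{equation}
Expanding the square in the definition of the proximity operator shows that
\begin{equation}\label{model}
T_\alpha(x)\text{ is the set of minimizers of }f+h-F(x)g+e_{x,\alpha},\text{ a function that vanishes at }x.
\end{equation}

\begin{lemma}\label{L1}
The following statements hold.\\
(i) The iterates of PPGA\_L lie in $X$. Each line search ends after at most $\big\lceil[\log_{1/\eta}(\overline\alpha(aM+L))]_+\big\rceil$ reductions, with $\alpha_k\ge\widetilde\alpha:=\min\{\underline\alpha,\eta/(aM+L)\}$.\\
(ii) PPGA is an instance of PPGA\_L with $N=0$ and $a=(1/\overline\alpha-L)/M$.
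\end{lemma}
\begin{proof}
The test \eqref{test} keeps all objective values at most $C_0$, so every iterate lies in $X$. Let $\alpha\le1/(aM+L)$ and $y\in T_\alpha(x^k)$. By \eqref{e} and \eqref{model},
\[
f(y)+h(y)+\frac{aM}2\|y-x^k\|_2^2\le C_k\,g(y).
\]
If $g(y)=0$, this forces $y=x^k$, although $g(x^k)>0$. So $y\in\dom(F)$ and $g(y)>0$. Dividing by $g(y)$ gives $F(y)\le C_k$, hence $g(y)\le M$, and therefore $F(y)\le C_k-\frac a2\|y-x^k\|_2^2$. Thus every trial with $\alpha\le1/(aM+L)$ is accepted, which proves Item (i). With the value of $a$ in Item (ii) we have $1/(aM+L)=\overline\alpha$, so the first trial is always accepted.
\end{proof}

From now on, $\{x^k:k\in\N\}$ is generated by PPGA\_L; by Lemma \ref{L1}(ii) this includes PPGA. We measure progress by
\[
\Delta_k:=R_k-C_{k+1},\qquad s_k:=\|x^{k+1}-x^k\|_2 .
\]
By \eqref{test} and $F\ge0$,
\begin{equation}\label{step}
\frac a2s_k^2\le\Delta_k\le C_0 .
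\end{equation}
In particular $R_{k+1}\le\max\{R_k,C_{k+1}\}=R_k$, so $R_k$ decreases to a limit $c\ge0$.

Put $e_k:=e_{x^k,\alpha_k}$ and $\beta:=1/\widetilde\alpha+L$. At iteration $k$, the minimum value in \eqref{model} is
\begin{equation}\label{v}
v_k:=g(x^{k+1})(C_{k+1}-C_k)+e_k(x^{k+1})\le0 .
\end{equation}
Dividing the inequality $f+h-C_kg+e_k\ge v_k$ by $g$, we obtain
\begin{equation}\label{touch}
F(z)\ \ge\ \Phi_k(z):=C_k+\frac{v_k-e_k(z)}{g(z)}\qquad(z\in\dom(F)),
\end{equation}
with equality at $z=x^{k+1}$. Since $g>0$ near $x^{k+1}$ and $F=+\infty$ outside $\dom(F)$, the function $\Phi_k$ touches $F$ from below at $x^{k+1}$.

\begin{lemma}\label{L2}
There are constants $\kappa\ge1$ and $B>0$ such that, for all $k\in\N$:\\
(i) $\Delta_k\le\kappa^N(R_k-R_{k+N+1})$;\\
(ii) $\dist(0,\partial F(x^{k+1}))\le B\sqrt{\Delta_k}$.
\end{lemma}
\begin{proof}
By \eqref{v}, \eqref{e} and \eqref{step}, we have $g(x^{k+1})(C_{k+1}-C_k)\le\frac L2s_k^2\le\frac La\Delta_k$. Also $C_k\le R_k$. With $\kappa:=1+L/(a\mu)$, it follows that
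\begin{equation}\label{change}
-\Delta_k\le C_{k+1}-C_k\le(\kappa-1)\Delta_k .
\end{equation}

For $j\ge k$ we have $\Delta_j\le R_k-C_{j+1}$, so \eqref{change} at index $j$ gives $R_k-C_j\le\kappa(R_k-C_{j+1})$. Choose $l\in\{k+1,\dots,k+N+1\}$ with $C_l=R_{k+N+1}$. Then
$\Delta_k=R_k-C_{k+1}\le\kappa^{l-k-1}(R_k-C_l)$, which proves Item (i).

By \eqref{sub} and \eqref{touch}, the set $\partial F(x^{k+1})$ contains
\[
\nabla\Phi_k(x^{k+1})=-\frac{\nabla e_k(x^{k+1})+(C_{k+1}-C_k)\nabla g(x^{k+1})}{g(x^{k+1})}.
\]
By \eqref{e} and \eqref{change}, this vector has norm at most $(\beta s_k+\kappa G\Delta_k)/\mu$. In view of \eqref{step}, Item (ii) holds with $B:=(\beta\sqrt{2/a}+\kappa G\sqrt{C_0})/\mu$.
\end{proof}

\subsection{Subsequential convergence}
Stationarity is obtained by passing to the limit in \eqref{touch}.

\begin{theorem}\label{T2}
Let $\{x^k:k\in\N\}$ be generated by PPGA or PPGA\_L. Then the sequence is bounded, $F(x^k)\to c$, and each accumulation point $x^\star$ is a stationary point of $F$ with $F(x^\star)=c$.
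\end{theorem}
\begin{proof}
The sequence and its accumulation points lie in the compact set $X$. Lemma \ref{L2}(i) gives $\Delta_k\to0$. Hence $s_k\to0$ and $C_{k+1}=R_k-\Delta_k\to c$, and then $v_k\to0$ by \eqref{e} and \eqref{v}. Insert $e_k(z)\le\frac\beta2\|z-x^k\|_2^2$ into \eqref{touch}, and let $x^k\to x^\star$ along a subsequence. We get
\[
F(z)\ge c-\frac{\beta\|z-x^\star\|_2^2}{2g(z)}\qquad(z\in\dom(F)).
\]
Lower semicontinuity gives $F(x^\star)\le c$, so equality holds at $z=x^\star$. The right side therefore touches $F$ from below at $x^\star$, with zero gradient. By \eqref{sub}, $0\in\hat\partial F(x^\star)$.
\end{proof}

\subsection{Global sequential convergence}
We now come to the main theorem. We first sum only the steps that end near an accumulation point. That all late steps are of this kind then follows.

\begin{theorem}\label{T3}
Let $\{x^k:k\in\N\}$ be generated by PPGA or by PPGA\_L with any $N\ge0$. If $F$ has the KL property at some accumulation point $x^\star$, then $\sum_{k=0}^\infty\|x^{k+1}-x^k\|_2<+\infty$, and the sequence converges to the stationary point $x^\star$.
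\end{theorem}
\begin{proof}
By Theorem \ref{T2}, $x^\star$ is stationary and $F(x^\star)=c$. Take $\rho,\delta,\phi$ from Definition \ref{D1}, choose $K$ with $R_K-c<\delta$, and put
\[
r_k:=\frac{R_k-c}2,\qquad\psi(t):=B\phi(t)+2\sqrt t,\qquad I:=\{k\ge K:\|x^{k+1}-x^\star\|_2<\rho\}.
\]
The function $\psi$ is nonnegative, increasing and concave on $[0,\delta)$. We claim that
\begin{equation}\label{tele}
\sqrt{\Delta_k}\le2\kappa^N\big(\psi(r_k)-\psi(r_{k+N+1})\big)\qquad(k\in I).
\end{equation}
If $r_k=0$, both sides vanish by Lemma \ref{L2}(i). If $r_k>0$, then
\[
\psi'(r_k)\sqrt{\Delta_k}=\phi'(r_k)\,B\sqrt{\Delta_k}+\sqrt{\Delta_k/r_k}\ \ge\ 1 .
\]
Indeed, when $\Delta_k\ge r_k$ the second summand is at least $1$. When $\Delta_k<r_k$, the number $F(x^{k+1})-c=2r_k-\Delta_k$ lies in $(r_k,\delta)$. As $\phi'$ is nonincreasing, the KL inequality at $x^{k+1}$ and Lemma \ref{L2}(ii) then show that the first summand is at least $1$. Multiplying by $\sqrt{\Delta_k}$ and using Lemma \ref{L2}(i), we get
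\[
\sqrt{\Delta_k}\le\psi'(r_k)\Delta_k\le2\kappa^N\psi'(r_k)(r_k-r_{k+N+1}),
\]
and \eqref{tele} follows by concavity.

The right sides of \eqref{tele} are nonnegative for all $k\ge K$, and their sum telescopes to at most $2\kappa^N(N+1)\psi(r_K)$. By \eqref{step}, $\sum_{k\in I}s_k<+\infty$.

Finally, let $t_k:=\min\{\rho,\|x^k-x^\star\|_2\}$. For $j\in I$ we have $t_j-t_{j+1}\le s_j$. For every other $j\ge K$ we have $t_{j+1}=\rho$, so $t_j-t_{j+1}\le0$. Summing from $j=k$ onward and using $\liminf_jt_j=0$, we obtain
\[
t_k\le\sum_{j\in I,\ j\ge k}s_j\qquad(k\ge K).
\]
The right side tends to $0$, so $x^k\to x^\star$. Hence $I$ contains all large $k$, and $\sum_ks_k<+\infty$.
\end{proof}

Lemma \ref{L1} and Theorems \ref{T2} and \ref{T3} give \cite[Theorems 4--6]{ZLL}, subject to the corrections in Remark \ref{R1} below.

\subsection{Convergence of PPGA and PPGA\_L applied to problem (\ref{pen})}
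Problem \eqref{pen} is the case $f=\lambda\|\cdot\|_1+\iota_D$, $h=H$, $g=\|\cdot\|_2$, in which $F=Q_\lambda$. The next statement contains both parts of \cite[Theorem 7]{ZLL}.

\begin{theorem}\label{T4}
Let $\{x^k:k\in\N\}$ be generated by PPGA, PPGA\_ML or PPGA\_NL applied to problem \eqref{pen}. Then $\sum_{k=0}^\infty\|x^{k+1}-x^k\|_2<+\infty$, and the sequence converges to a stationary point of $Q_\lambda$.
\end{theorem}
\begin{proof}
Items (i) and (iii) of Assumption \ref{A1} are clear, and Item (ii) holds for any positive $L\ge\|A\|_2^2$. Since $H(0)>0$, for each $t\in\R$ we have
\[
\{x:Q_\lambda(x)\le t\}=\{x\in D:\lambda\|x\|_1+H(x)\le t\|x\|_2\}.
\]
This set is compact, which gives Item (iv). Each proximal subproblem minimizes a continuous function over $D$ and is therefore solvable. On the semialgebraic set $D\setminus\{0\}$, the function $Q_\lambda$ is built from polynomials by arithmetic operations, square roots and maxima, so its graph is semialgebraic. By Theorem \ref{T2} there is a stationary accumulation point, and by Proposition \ref{P1} the KL property holds there. Theorem \ref{T3} now applies.
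\end{proof}

\begin{remark}\label{R1}
The condition $a>0$, which holds in the experiments of \cite{ZLL}, cannot be omitted. Take $m=n=1$, $A=b=1$, $\epsilon=0$ and $d=2$. On $(0,2]$ we have $Q_\lambda(x)=\lambda+\gamma(x)$, where $\gamma(x):=(x-1)^2/(2x)=\gamma(1/x)$. For $x\in\{2/3,3/2\}$, a step with $\alpha=2$ minimizes $-2\gamma(x)|z|+\frac12(z-2+x)^2$ over $[-2,2]$, and so returns $z=2-x+2\gamma(x)=1/x$. If $a=0$ and $\alpha_{k,0}=2$, every such step passes \eqref{test}. The iterates then alternate between $3/2$ and $2/3$, and neither point is stationary.

Lemma \ref{L1}(i) also corrects two slips in the constants of \cite[Theorem 6(i)]{ZLL}. The lower bound for $\alpha_k$ must involve $\underline\alpha$, since a very small first trial is accepted. The logarithm that counts the trials must contain $\overline\alpha$ in place of $\widetilde\alpha$.
\end{remark}

\section{Conclusions}\label{S6}
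We have given one proof of convergence for the three parameterized proximal-gradient algorithms of \cite{ZLL}. It rests on the touching inequality \eqref{touch} and the telescoping inequality \eqref{tele}. For general fractional programs it uses only the definition of the KL property and elementary calculus. For the $\ell_1/\ell_2$ model, the one further input is that semialgebraic functions have this property. A touching function also relates the stationary points of the penalty and constrained models without a Slater condition.

\end{document}
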